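# Dynamic Exact DBSCAN in Three Dimensions: Polylogarithmic Updates on Integer Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao (SIGMOD 2017) showed that exact DBSCAN clusters in the plane can be maintained under insertions and deletions in polylogarithmic amortized time. In three dimensions, they reached this speed only for a relaxation called ρ-double-approximate DBSCAN, and proved a conditional $\Omega(n^{1/3})$ lower bound for the exact problem. A recent static algorithm has refuted the premise of that bound, but the best dynamic upper bound has stayed at about $n^{1/3}$.

We carry the planar guarantee over to three-dimensional data with integer coordinates. For constant $MinPts$ and radius $\epsilon$, our deterministic algorithm maintains the exact clusters of $n$ points in $\mathrm{polylog}(n+\epsilon)$ amortized time per update, and groups any subset $Q$ by cluster in $O(|Q|\log n)$ time. Updates thus take polylogarithmic time whenever the coordinates are polynomially bounded. For arbitrary real coordinates in three dimensions, we maintain ρ-double-approximate clusters in $\mathrm{polylog}(n/\rho)$ amortized time, where the earlier dependence on $1/\rho$ was polynomial.

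**Keywords:** Exact DBSCAN; Dynamic Clustering; Emptiness Queries

## 1. INTRODUCTION

DBSCAN [10] forms clusters by chaining together points with dense neighborhoods. The chains can be long, so one new point may fuse several clusters, and one removed point may cut a cluster apart.

Gan and Tao [12] studied how quickly such changes can be absorbed while supporting the *cluster-group-by* (C-group-by) query, which asks how a given subset $Q$ is distributed over the clusters. Their main algorithmic result [12, Theorem 4] gives $\tilde O(1)$ amortized update time and $\tilde O(|Q|)$ query time, where $\tilde O$ suppresses polylogarithmic factors. It covers ρ-double-approximate DBSCAN in every fixed dimension, but exact DBSCAN only in the plane.

**The Barrier in Three Dimensions.** For $d\ge3$, they proved that exact and even ρ-approximate DBSCAN need $\Omega(n^{1/3})$ time per update or query, unless *unit-spherical emptiness checking* (USEC) takes $o(n^{4/3})$ time [12, Theorem 2]. USEC asks whether some red point is within unit distance of some blue point. Cheng, Mo, and Ding [7] have now solved USEC and static DBSCAN in $\mathbb R^3$ in $\tilde O(n)$ expected time.

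This removes the evidence for hardness at $d=3$, but does not yield a dynamic algorithm. The method of [7] arranges both colors into special configurations before comparing them, so it needs the whole input in advance. A dynamic algorithm must handle each point before seeing the next.

**Our Contributions.** All results concern $d=3$. As in [12], $MinPts$ is a constant.

- **Exact DBSCAN on Integer Data.** We maintain the exact clusters of points in $\mathbb Z^3$ deterministically, with $\mathrm{polylog}(n+\epsilon)$ amortized update time and $O(|Q|\log n)$ query time (Theorem 3). For polynomially bounded coordinates, these are the bounds that [12] achieves in the plane.
- **Approximation on Real Data.** For points in $\mathbb R^3$, we maintain ρ-double-approximate clusters with $\mathrm{polylog}(n/\rho)$ amortized update time (Theorem 4). The precision can therefore be $\rho=1/n^{O(1)}$ while updates remain $\tilde O(1)$.
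- **Dynamic Ball Emptiness.** Both results come from a structure that finds a stored point within distance $\epsilon$ of a query point in $\mathbb Z^3$. Any $m$ insertions, deletions, and queries take $m\cdot\mathrm{polylog}(m+\epsilon)$ time (Theorem 2).

| method | update | C-group-by query | remark | reference |
|---|---|---|---|---|
| exact, $d=2$ | $\tilde O(1)$ | $\tilde O(\lvert Q\rvert)$ | real data | [12] |
| exact, $d=3$ | none | none | static, $\tilde O(n)$ expected time | [7] |
| exact, $d=3$ | $O(n^{1/3+\delta})$ | $\tilde O(\lvert Q\rvert)$ | real data | [1] with Section 4 |
| exact, $d=3$ | $\mathrm{polylog}(n+\epsilon)$ | $O(\lvert Q\rvert\log n)$ | integer data | this paper |
| ρ-double-approx., $d=3$ | $\mathrm{poly}(1/\rho,\log n)$ | $\lvert Q\rvert\,\mathrm{poly}(1/\rho,\log n)$ | real data | [12] |
| ρ-double-approx., $d=3$ | $\mathrm{polylog}(n/\rho)$ | $O(\lvert Q\rvert\log n)$ | real data | this paper |

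*Table 1: DBSCAN in low dimensions (update times are amortized)*

We do not obtain polylogarithmic exact maintenance for arbitrary real coordinates. The exponent of our polylogarithm is a large absolute constant, and we make no claim of practical speed.

Sections 2 and 3 give the definitions and review earlier work. Section 4 reduces clustering to emptiness queries, and Section 5 describes our structure for them. Section 6 contains the combinatorial bound behind its efficiency. Section 7 states the guarantees, and Section 8 lists open problems.

## 2. PRELIMINARIES

**DBSCAN.** Let $P$ be a multiset of $n$ points, and let $B(p,r)$ be the closed ball with center $p$ and radius $r$. A point $p\in P$ is a *core point* if $B(p,\epsilon)$ contains at least $MinPts$ points of $P$, counting $p$. Join two core points when their distance is at most $\epsilon$. Each connected component (CC) of this graph yields a cluster, consisting of its core points and all non-core points within distance $\epsilon$ of one of them.

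**Double Approximation.** Given $\rho\in(0,1)$, ρ-double-approximate DBSCAN [12] relaxes the three decisions above: being a core point, joining two core points, and adding a non-core point to a CC. A decision must be positive if its condition holds for radius $\epsilon$. It must be negative if the condition fails for radius $(1+\rho)\epsilon$. Otherwise either answer is legal. The resulting clusters are sandwiched between the exact ones for the two radii [12, Theorem 3].

**Model.** Arithmetic on coordinates, including rounding to a grid, takes constant time. For integer data we may assume that $\epsilon^2$ is a positive integer, because squared distances are integers (if $\epsilon<1$, double the coordinates and use radius 1). Logarithms have base 2, and those in running times are taken to be at least 1.

**Tools.** We use two known deterministic structures.

FACT 1 (Chan [4, 5], with the cuttings of [6]). *A set of at most $m$ points in $\mathbb R^3$ can be maintained in $O(\log^4m)$ amortized time per insertion or deletion, so that a point maximizing a given linear function can be found in $O(\log^2m)$ time.*

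Degenerate inputs are handled by the usual symbolic perturbation.

FACT 2 (Holm et al. [13]). *A graph on $m$ vertices can be maintained in $O(\log^2m)$ amortized time per edge insertion or deletion, so that an identifier of the CC of any vertex can be found in $O(\log m)$ time.*

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**The Problem.** The dataset $P$ starts empty and undergoes insertions and deletions. Given $Q\subseteq P$, a C-group-by query returns the non-empty intersections of $Q$ with the clusters. Under approximation, all queries between two consecutive updates must refer to the same legal clustering.

**Dynamic Algorithms.** Incremental DBSCAN [9] may traverse a whole cluster after a deletion. The algorithm of [12] maintains a graph on grid cells instead, using nearest neighbor and range counting structures. Its approximate structures have query times polynomial in $1/\rho$, and its exact structure is planar. Shin et al. [14] obtain polylogarithmic updates for a hashing-based variant whose clusters differ from those of DBSCAN.

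For exact clustering in $\mathbb R^3$, one can lift balls to halfspaces in $\mathbb R^4$ and apply the structure of Agarwal and Matoušek [1]. This gives $O(n^{1/3+\delta})$ amortized update time for any fixed $\delta>0$. We know of no better published bound, even for integer data.

**The Static Algorithm of [7].** This is the closest work to ours, and we take three ideas from it:

- the *endpoint test*, which lowers a squared distance slightly so that many points can be tested with one 3D convex hull query;
- charging the tests that fail to a set of nearly tight pairs, called a *marking*;
- the *five-pair* obstruction, which prevents such pairs from forming a certain zigzag.

Their algorithm and their bound on markings apply to *crossed chains*, in which the red points line up along one direction and the blue points along a perpendicular one. General inputs are reduced to this case offline.

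We dispense with that reduction. Our structure refines itself in response to queries, and it tolerates both deletions and queries whose ball is non-empty. We bound its work through a sparsity theorem for arbitrary configurations, at the price of logarithmic factors in the coordinate precision. Everything we need from [7] is proved below in the form that we use.

## 4. THE OVERALL FRAMEWORK

An *emptiness structure* stores a multiset $S\subset\mathbb Z^3$ under insertions and deletions. Given $y\in\mathbb Z^3$, a query returns a point of $S\cap B(y,\epsilon)$ or reports that there is none. We reduce DBSCAN to this problem with the grid graph approach of [11, 12].

**Boxes and Cells.** Let $\eta\le1/10$ be the small absolute constant of Section 6. Let $L\ge0$ be the largest integer with $2^L\le\eta\epsilon/2$, or $0$ if there is none.

For $0\le i\le L$, a *box of order $i$* is a cube of $2^i\times2^i\times2^i$ lattice points whose lowest corner, the *anchor*, has coordinates divisible by $2^i$. A box of positive order has eight *children* of the next lower order.

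Boxes of order $L$ are *cells*. A cell has diameter at most $\epsilon$, and $2^L>\eta\epsilon/4$. Two cells are *near* if their anchors are within distance $3\epsilon$. Each cell is near $O(1)$ cells, including itself, and points within distance $\epsilon$ lie in near cells.

**Core Status.** We keep $P$ in an emptiness structure. To *inspect* a point $p$, we repeatedly query $p$ and delete the answer, until $MinPts$ points have been found or none remains. We then reinsert them. This decides whether $p$ is a core point. If it is not, we store the complete list of its neighbors.

After an update in cell $C$, we inspect the inserted point, if any. We also inspect all points in the cells near $C$ that now hold at most $MinPts$ points. Any other point either has an unchanged neighborhood, or lies in a cell so full that it is a core point both before and after the update. So $O(1)$ emptiness operations suffice, and $O(1)$ points change status.

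**Grid Graph.** The vertices are the cells containing core points. Two cells are adjacent if they contain core points within distance $\epsilon$ of each other. Two core points are in the same cluster exactly when their cells are in the same CC. We store this graph by Fact 2.

To detect its edges we use maximal matchings, as in [3]. For two distinct near cells, we maintain a maximal matching between their core points, using pairs at distance at most $\epsilon$. The unmatched points of each side are kept in an emptiness structure.

A new core point queries the other side. It is matched to the answer if there is one, and stored as unmatched otherwise. When a matched point leaves, its partner is treated as a new point. The edge exists exactly when the matching is non-empty. Each change of status costs $O(1)$ emptiness operations and $O(1)$ edge updates.

**Query Algorithm.** A core point of $Q$ receives the CC identifier of its cell. A non-core point receives the identifiers of the core points in its stored list. Sorting by identifier gives the answer. We have shown:

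LEMMA 1. *Suppose that any $m$ operations on an initially empty emptiness structure take $O(m\,T(m))$ time, with $T$ non-decreasing. Then $u$ updates to an initially empty dataset take $O(u\,(T(O(u))+\log^2u))$ time, and a C-group-by query at any moment takes $O(|Q|\log u)$ time.*

## 5. A SELF-ADJUSTING EMPTINESS STRUCTURE

The structure has one component for each ordered pair $(C,C')$ of near cells, created when first needed. The component stores the points in $C$ and serves the queries in $C'$. Each operation involves $O(1)$ components, so we describe one of them. Every insertion creates a new *item*, even at a location used before.

### 5.1 Probes

Each box $J\subseteq C'$ has a set $S(J)$ of items, subject to the following invariant:

> For every stored item $x$, the boxes $J$ with $x\in S(J)$ partition $C'$.

Put $F(x,y)=|x-y|^2-\epsilon^2$. Consider boxes $I\subseteq C$ and $J\subseteq C'$ with orders $i,j$ and anchors $p,q$. The *rank* of $(I,J)$ is $k=i+j$. For $x\in I$ and $y\in J$, define as in the endpoint test of [7]

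$$\theta(x)=\frac{|x-p|^2}{\epsilon^2+|p-q|^2},\qquad H(x,y)=F(x,y)-\theta(x)\,|y-q|^2 .$$

Our choice of $L$ ensures $0\le\theta(x)\le1/2$. Moreover,

$$0\le F(x,y)-H(x,y)\le\tau_k,\qquad\text{where }\tau_k=9\cdot4^k/\epsilon^2. \tag{1}$$

If $i=0$ or $j=0$, then $H=F$.

Expand $H$ around $p$, using $|x-p|^2-\theta(x)|q-p|^2=\theta(x)\epsilon^2$. This gives

$$\frac{H(x,y)}{1-\theta(x)}=|y-p|^2-\epsilon^2-2\,(y-p)\cdot\varphi(x),\qquad \varphi(x)=\frac{(x-p)-\theta(x)(q-p)}{1-\theta(x)}. \tag{2}$$

Whenever $S(J)\cap I$ is non-empty, we store its image under $\varphi$ by Fact 1. These structures are indexed by a balanced search tree. Adding an item to $S(J)$, or removing one, updates $L+1$ of them.

To *probe* $(I,J)$ with $y\in J$, we find an item $x^*\in S(J)\cap I$ maximizing $(y-p)\cdot\varphi(x)$, called the *witness*. The probe is

- a *hit* if $F(x^*,y)\le0$;
- *clear* if $H(x^*,y)>0$, or if $S(J)\cap I$ is empty;
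- *open* otherwise.

LEMMA 2. *If the probe is clear, then $F(x,y)>0$ for all $x\in S(J)\cap I$. If it is open, then $i,j\ge1$, $0<F(x^*,y)\le\tau_k$, and $F(x,y)\ge-2\tau_k$ for all $x\in S(J)\cap I$.*

PROOF. By (2), $x^*$ minimizes $H(x,y)/(1-\theta(x))$. In a clear probe this minimum is positive, so $F\ge H>0$ throughout.

In an open probe, $H(x^*,y)\le0<F(x^*,y)$. Hence $H\ne F$, which forces $i,j\ge1$. By (1), $F(x^*,y)\le\tau_k$ and $H(x^*,y)\ge-\tau_k$. The minimum is thus at least $-2\tau_k$, and $F(x,y)\ge H(x,y)\ge-2\tau_k$ for every $x$. □

### 5.2 Update and Query Algorithms

An insertion adds the item to $S(C')$. A deletion removes the item from all sets containing it, which the item keeps in a list. A query $y$ is answered as follows.

```
1. For each of the L+1 boxes J containing y, probe (C, J).
   Put the open pairs into a pool.
2. While the pool is non-empty and no probe has been a hit:
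   2.1 Take out a pair (I, J) of largest rank. Let x be its witness.
       Record the mark (x, y), of type (order of I, order of J).
   2.2 Probe (I', J) for every child I' of I.
       Put the open pairs into the pool.
3. For each pair (I, J) taken out in 2.1, with witness x:
   if x is still in S(J), remove it from S(J) and add it to
   S(J') for all eight children J' of J.
4. Return the witness of a hit if there was one, and "none" otherwise.
```

By Lemma 2, the children in Steps 2.2 and 3 exist. Step 3 preserves the invariant. Its purpose is to give an item that caused work a more accurate test in later queries.

Until a hit occurs, every stored item belongs to $S(J)\cap I$ for a pair that is either clear or in the pool. This holds after Step 1 by the invariant, and each iteration of Step 2 preserves it. Hence the answer "none" is correct.

### 5.3 Marks

Each mark accounts for eight probes and $O(L+1)$ hull updates. It remains to count marks, for which we need the following properties.

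LEMMA 3. *Fix a type $(i,j)$ and let $k=i+j$.*

*(a) Every mark $(x,y)$ of this type has $0<F(x,y)\le\tau_k$.*

*(b) The marks of this type made by one query have their items in distinct boxes of order $i$. The marks of this type on one item have their queries in distinct boxes of order $j$.*

*(c) If a query $y$ makes a mark of this type, then $F(x,y)\ge-2\tau_k$ for every item $x$ stored at that time.*

PROOF. Part (a) is in Lemma 2. For (b), a query probes each pair at most once, and $y$ and $j$ determine $J$. Also, an item marked through $J$ leaves $S(J)$ in Step 3 and never returns.

For (c), consider the moment just before the pair is taken out. Every item belongs to a clear pair or to a pair in the pool. All pairs in the pool have rank at most $k$, so Lemma 2 applies. □

Part (c) is the reason for the order in Step 2.1. Even a query whose ball is non-empty looks empty at the accuracy at which it makes a mark.

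## 6. SPARSITY OF NEARLY TIGHT PAIRS

Let $\eta\le1/10$ be a sufficiently small absolute constant, determined in the proof of Lemma 5. Consider finite multisets of red and blue points in $\mathbb R^3$, each of diameter at most $\eta$. We write $x$ for red points and $y$ for blue points, and put $f(x,y)=|x-y|^2-1$.

For $\alpha,\beta\in(0,\eta]$, a bipartite graph $G$ on these points is *$(\alpha,\beta)$-tight* if:

- **(T1)** $f(x,y)\ge0$ for every red-blue pair, whether or not it is an edge.
- **(T2)** $f(x,y)\le27\alpha^2\beta^2$ for every edge.
- **(T3)** Any two neighbors of a blue vertex are at least $\alpha$ apart, and any two neighbors of a red vertex are at least $\beta$ apart.

We write $|G|$ for the number of edges.

THEOREM 1. *There is an absolute constant $c_0$ such that every $(\alpha,\beta)$-tight graph with $v$ vertices has $O(v\log^{c_0}\frac1{\alpha\beta})$ edges.*

The theorem follows from three lemmas, proved in the appendix.

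**Cleaning.** A point $z$ is *$r$-flanked* in a set $Z$ if $Z\setminus\{z\}$ has two points $z_+,z_-$ within distance $r$ of $z$ such that $\angle z_+zz_-\ge5\pi/6$.

LEMMA 4. *If $G$ is $(\alpha,\beta)$-tight, there are $w\in[\alpha,2\eta]$, $h\in[\beta,2\eta]$, and a subgraph $G'$ with $|G|=O(v+|G'|\log^2\frac1{\alpha\beta})$ such that:*

*(i) For each edge $(x,y)$ of $G'$, $x$ is $w$-flanked among the $G$-neighbors of $y$, and $y$ is $h$-flanked among the $G$-neighbors of $x$.*

*(ii) In $G'$, any two neighbors of a blue vertex are at least $w/\eta$ apart, and any two neighbors of a red vertex are at least $h/\eta$ apart.*

**A Forbidden Pattern.** A *zigzag* consists of edges $(x_0,y_0)$, $(x_1,y_0)$, $(x_0,y_1)$, $(x_1,y_2)$, $(x_2,y_1)$ with $x_1\ne x_0$, $y_1\ne y_0$, and

$$|x_2-x_1|\le\eta\,|x_1-x_0|,\qquad |y_2-y_1|\le\eta\,|y_1-y_0|.$$

We allow $x_2=x_1$ and $y_2=y_1$. The next lemma is our counterpart of the five-pair lemma of [7].

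LEMMA 5. *The graph $G'$ of Lemma 4 has no zigzag.*

**Counting.** The last lemma uses no information on the distances between red and blue points.

LEMMA 6. *Let $0<\lambda\le1/2$. Consider a bipartite graph on $v$ points of $\mathbb R^3$ in which any two neighbors of a vertex are at distance between $\lambda$ and $1$. If it has no zigzag, then it has $O(v\log^{c_1}\frac1\lambda)$ edges, where $c_1$ depends only on $\eta$.*

Applying Lemma 6 to $G'$ with $\lambda=\alpha\beta$ proves Theorem 1 with $c_0=c_1+2$.

## 7. PERFORMANCE GUARANTEES

The marks of one type need not form a tight graph, because a query may come very close to an item that is absent at the time. Cutting the operation sequence into dyadic time intervals repairs this. With $c$ denoting an absolute constant, the appendix proves:

THEOREM 2. *The emptiness structure of Section 5 is deterministic. Starting from the empty set, it processes any online sequence of $m$ insertions, deletions, and queries in $\mathbb Z^3$ in $O(m\log^c(m+\epsilon))$ time.*

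Combining it with Lemma 1 yields our main result.

THEOREM 3. *For points in $\mathbb Z^3$ and constant $MinPts$, there is a deterministic fully dynamic algorithm for exact DBSCAN with $O(\log^c(n+\epsilon))$ amortized update time and $O(n\log^c(n+\epsilon))$ space. It answers a C-group-by query $Q$ in $O(|Q|\log n)$ worst-case time.*

If the coordinates are at most $U$ in absolute value, we may assume $\epsilon=O(U)$. The update time is then $\tilde O(1)$ for $U=n^{O(1)}$, and even for $U=2^{\mathrm{polylog}\,n}$. Exact clusters are a legal output of ρ-approximate DBSCAN, so on integer data the theorem covers that variant as well.

THEOREM 4. *For points in $\mathbb R^3$, constant $MinPts$, and any $\rho\in(0,1)$, there is a deterministic fully dynamic algorithm for ρ-double-approximate DBSCAN with $O(\log^c(n/\rho))$ amortized update time and $O(|Q|\log n)$ query time. The hidden constants do not depend on $\rho$.*

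## 8. CONCLUSIONS

On integer data of polynomial size, exact DBSCAN admits polylogarithmic updates in three dimensions, as it does in two. On real data in three dimensions, the precision of double approximation costs only a polylogarithmic factor.

It remains open whether exact maintenance on arbitrary real coordinates is possible in polylogarithmic time, and whether our amortized bounds can be made worst-case. Our argument does not extend to $d\ge4$: it needs a probe to be a 3D convex hull query, and the directions perpendicular to an edge to form a plane.

## APPENDIX

### Proof of Lemma 4

**Most Points Are Flanked.** We begin with a classical argument on large angles (see [8]). Partition $\mathbb R^3\setminus\{0\}$ into a constant number $g$ of cones, each of angular diameter at most $\pi/6$, and let $k_0=2^g$. We claim that in any finite set $Z$, all but $k_0$ points are $\mathrm{diam}(Z)$-flanked.

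Let the *signature* of $z$ be the set of cones $\Gamma$ such that $z+\Gamma$ meets $Z$. If $z$ is not flanked, no cone $\Gamma$ has both $z+\Gamma$ and $z-\Gamma$ meeting $Z$. Take two distinct unflanked points $z,z'$, and the cone $\Gamma$ containing $z'-z$. This cone is in the signature of $z$. It is not in that of $z'$, because $z\in z'-\Gamma$. So unflanked points have distinct signatures, and the claim follows.

**Fixing the Scales.** For an edge $e=(x,y)$, let $w(e)$ be the smallest $r\in\{\alpha,2\alpha,4\alpha,\dots\}$ such that $x$ is $r$-flanked among the neighbors of $y$. Define $h(e)\in\{\beta,2\beta,\dots\}$ symmetrically.

By the claim, one of these values is undefined for at most $k_0v$ edges. Defined values are at most $2\eta$, so there are $O(\log^2\frac1{\alpha\beta})$ possible pairs. Keep the edges with the most frequent pair $(w,h)$. They satisfy (i).

**Separating the Neighbors.** Tile space with cubes of diameter $w/2$. At a blue vertex $y$, at most $k_0$ kept edges have their red endpoints in one tile. For $w=\alpha$, this follows from (T3). For $w>\alpha$, it follows from the claim, since none of these endpoints is $(w/2)$-flanked.

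Color the tiles periodically with $O(\eta^{-3})$ colors, so that distinct tiles of equal color are at least $w/\eta$ apart. Keep the color that carries the most edges, and then keep one edge for each pair of a blue vertex and a tile. Repeat with red and blue exchanged and $h$ in place of $w$. A constant fraction of the edges survives, and (ii) holds. □

### Proof of Lemma 5

In this proof, $O(t)$ denotes a quantity whose absolute value is at most $t$ times a constant independent of $\eta$. Let $\sigma=27\alpha^2\beta^2$. We repeatedly use the identity

$$f(x,y)+f(x',y')-f(x,y')-f(x',y)=-2\,(x-x')\cdot(y-y'). \tag{3}$$

**Step 1: Angles at an Edge.** Fix an edge $(x_0,y_0)$ of $G'$. Let $e_3$ be the unit vector along $y_0-x_0$, and let a bar denote projection onto the plane perpendicular to $e_3$.

Take a $G$-neighbor $x\ne x_0$ of $y_0$ and a $G$-neighbor $y\ne y_0$ of $x_0$. Put $\xi=x-x_0$ and $\zeta=y-y_0$. We have $|y_0-x_0|=1+O(\sigma)$, and

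$$f(x,y_0)-f(x_0,y_0)=|\xi|^2-2\,\xi\cdot(y_0-x_0).$$

This equation, its counterpart for $\zeta$, and (T1)–(T2) give

$$\xi\cdot e_3=\tfrac12|\xi|^2+O(\sigma),\qquad \zeta\cdot e_3=-\tfrac12|\zeta|^2+O(\sigma). \tag{4}$$

By (T3), $\sigma\le27|\xi|^2|\zeta|^2$. Hence $\xi\cdot e_3=O(|\xi|^2)$ and $\zeta\cdot e_3=O(|\zeta|^2)$, so both vectors make an angle $O(\eta)$ with the plane. From (3) and (4),

$$f(x,y)=\tfrac12|\xi|^2|\zeta|^2-2\,\bar\xi\cdot\bar\zeta+O(\sigma). \tag{5}$$

Since $f(x,y)\ge0$, it follows that

$$\angle(\bar\xi,\bar\zeta)\ge\pi/2-O(|\xi||\zeta|). \tag{6}$$

Let $\xi_\pm$ and $\zeta_\pm$ be the vectors to the flanking points of Lemma 4(i), so that $|\xi_\pm|\le w$ and $|\zeta_\pm|\le h$. For small $\eta$, both $\angle(\bar\xi_+,\bar\xi_-)$ and $\angle(\bar\zeta_+,\bar\zeta_-)$ exceed $2\pi/3$.

The four projected directions cut the circle into four arcs. They must alternate between $\xi$ and $\zeta$, since otherwise (6) would make the arcs sum to more than $4\pi/3+\pi-O(wh)>2\pi$. By (6), each arc is then at least $\pi/2-O(wh)$. As they sum to $2\pi$, each equals $\pi/2+O(wh)$.

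Thus the plane has an orthonormal basis $e_1,e_2$ such that $\bar\xi_\pm$ is within angle $O(wh)$ of $\pm e_1$, and $\bar\zeta_\pm$ is within angle $O(wh)$ of $\pm e_2$.

**Step 2: Paths of Three Edges.** Now suppose that $x$ and $y$ are neighbors of $y_0$ and $x_0$ in $G'$. Put $s=|\xi|$ and $t=|\zeta|$. By Lemma 4(ii), $w\le\eta s$ and $h\le\eta t$.

Apply (6) to $\xi$ and each of $\zeta_\pm$. It shows that $\bar\xi$ makes an angle of at least $\pi/2-O(sh)$ with both $e_2$ and $-e_2$. The symmetric statement holds for $\bar\zeta$. Therefore

$$\xi\cdot e_2=O(\eta s^2t),\qquad \zeta\cdot e_1=O(\eta st^2), \tag{7}$$

and so $\bar\xi\cdot\bar\zeta=O(\eta)s^2t^2$. Also $\sigma\le27w^2h^2=O(\eta)s^2t^2$. Substituting into (5),

$$f(x,y)=\left(\tfrac12+O(\eta)\right)|x-x_0|^2\,|y-y_0|^2. \tag{8}$$

This holds for every path $x,y_0,x_0,y$ in $G'$.

**Step 3: The Zigzag.** Suppose that $G'$ contains a zigzag. Use the frame $e_1,e_2,e_3$ of its edge $(x_0,y_0)$, and put

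$$\xi=x_1-x_0,\quad \zeta=y_1-y_0,\quad a=x_2-x_1,\quad b=y_2-y_1.$$

Let $s=|\xi|$, $t=|\zeta|$, and $E=s^2t^2$. Then $|a|\le\eta s$ and $|b|\le\eta t$. On each of the five edges, $f=O(\sigma)=O(\eta)E$.

Apply (8) to the paths of the zigzag whose middle edges are $(x_0,y_0)$, $(x_0,y_1)$, and $(x_1,y_0)$. This gives

$$f(x_1,y_1)=\left(\tfrac12+O(\eta)\right)E,\qquad f(x_2,y_0)=O(E),\qquad f(x_0,y_2)=O(E). \tag{9}$$

We now bound the coordinates of $a$. First,

$$f(x_2,y_0)-f(x_1,y_0)=|\xi+a|^2-|\xi|^2-2\,a\cdot(y_0-x_0).$$

Since $t\le\eta$, this and (9) give $a\cdot e_3=O(\eta s^2)$.

Next, (3) applied to $x_2,x_1,y_1,y_0$ gives $a\cdot\zeta=O(E)$. In this inner product, the $e_1$ term is $O(E)$ by (7), and the $e_3$ term is $O(E)$ by (4). So the $e_2$ term is $O(E)$ too. By (4) and (7), $|\zeta\cdot e_2|\ge t/2$, whence $a\cdot e_2=O(s^2t)$.

Treating $b$ symmetrically, we obtain the coordinates

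$$a=\big(O(\eta s),\,O(s^2t),\,O(\eta s^2)\big),\qquad b=\big(O(st^2),\,O(\eta t),\,O(\eta t^2)\big).$$

Hence $a\cdot b=O(\eta)E$. By (3) and (9),

$$f(x_2,y_2)=f(x_2,y_1)+f(x_1,y_2)-f(x_1,y_1)-2\,a\cdot b=\left(-\tfrac12+O(\eta)\right)E .$$

For a sufficiently small absolute constant $\eta$, this is negative, contradicting (T1). □

### Proof of Lemma 6

Call two non-empty sets $Z_1,Z_2$ *separated* if they are disjoint and both have diameter at most $(\eta/4)\,\mathrm{dist}(Z_1,Z_2)$. A *hierarchy* is a full binary tree whose leaves are distinct points, and in which the leaf sets of any two siblings are separated. We write $|u|$ for the number of leaves under a node $u$.

The first claim is a metric Ramsey statement in the style of [2].

CLAIM 1. *There is a constant $\gamma>0$, depending only on $\eta$, such that every set $Z$ of $N\ge1$ points contains the leaves of a hierarchy with at least $N^\gamma$ leaves.*

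PROOF. Let $K=1+8/\eta$. Choose an integer $D$ such that any ball of radius $K^2r$ can be covered by $D$ balls of radius $r/2$. Choose $\gamma\le1/4$ with $(8D)^\gamma\le2$.

By induction, it suffices for $N\ge2$ to find separated $Z_1,Z_2\subseteq Z$ with $|Z_1|^\gamma+|Z_2|^\gamma\ge N^\gamma$. If $N\le2D$, two single points will do.

Otherwise, let $B(z,r)$ be a smallest ball containing at least $N/(2D)$ points of $Z$. Then $r>0$. Every ball of radius $r/2$ contains fewer than $N/(2D)$ points, so $B(z,Kr)$ contains fewer than $N/2$.

Let $o_t$ be the number of points outside $B(z,K^tr)$, and take the smallest $t\ge1$ with $o_{t+1}\le o_t/2$. Then $o_{t-1}<2o_t$. This follows from $o_1>N/2$ if $t=1$, and from minimality otherwise.

Put $r'=K^{t-1}r$ and $Z_1=Z\cap B(z,r')$. The shell between radii $Kr'$ and $K^2r'$ holds at least $o_t/2>o_{t-1}/4$ points. So some ball of radius $r'/2$ contains a set $Z_2$ of more than $o_{t-1}/(4D)$ of them. Both sets have diameter at most $2r'$, and their distance is at least $(K-1)r'$. They are therefore separated.

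With $q=o_{t-1}/N$, we have $|Z_1|=(1-q)N\ge N/(2D)$ and $|Z_2|\ge qN/(4D)$. If $q\ge1/2$, both $|Z_1|^\gamma$ and $|Z_2|^\gamma$ are at least $N^\gamma/2$. If $q<1/2$, then

$$(1-q)^\gamma\ge1-2\gamma q\ge1-q/2,\qquad \big(q/(4D)\big)^\gamma\ge q/2 .$$

The required inequality holds in both cases. □

In a hierarchy with $N\ge2$ leaves, a leaf $z$ *draws a target* as follows. It picks a non-root node $u$ on its path to the root, possibly $z$ itself, with probability

$$\frac{\log(|\mathrm{parent}(u)|/|u|)}{\log N}.$$

These probabilities sum to 1. The *target* is the leaf set of the sibling of $u$. Given a coloring of the leaves, the draw *fails* if no point of the target has the color of $z$.

CLAIM 2. *For every coloring with at most $\Lambda$ colors, the expected number of leaves whose draw fails is at most $N\log\Lambda/\log N$.*

PROOF. For a leaf $z$ under a node $u_0$, consider the nodes $u$ strictly below $u_0$ for which picking $u$ makes the draw of $z$ fail. Let $M_{u_0}(z)$ be the product of $|\mathrm{parent}(u)|/|u|$ over these nodes.

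We show by induction that, for each color, the sum of $M_{u_0}(z)$ over the leaves of that color under $u_0$ is at most $|u_0|$. This is clear at a leaf. If the color occurs under both children, no new factor arises, and the two bounds add up. If it occurs under one child $u$ only, the bound $|u|$ is multiplied by $|u_0|/|u|$.

At the root, we obtain $\sum_zM_{\mathrm{root}}(z)\le\Lambda N$. By concavity, $\sum_z\log M_{\mathrm{root}}(z)\le N\log\Lambda$. Finally, the draw of $z$ fails with probability $\log M_{\mathrm{root}}(z)/\log N$. □

**Zones and Hierarchies.** Around each vertex $z$, partition the points at distance between $\lambda$ and $1$ from $z$ into *zones*. Each zone must have diameter at most $\eta/4$ times its distance from $z$. Cutting every dyadic shell into $O(\eta^{-3})$ pieces achieves this with at most $\Lambda-1$ zones, where $2\le\Lambda=O(\log\frac1\lambda)$.

At each vertex, use Claim 1 repeatedly to extract disjoint hierarchies from its neighbors, each with at least $\Lambda^4$ leaves. Stop when fewer than $\Lambda^{4/\gamma}$ neighbors remain. An edge is *loose* if it is left over at either endpoint. There are at most $v\Lambda^{4/\gamma}$ loose edges. Fix a *representative* point in the leaf set of every hierarchy node.

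**Labels.** Consider an edge $(x,y)$. If $x$ is a leaf of a hierarchy at $y$, let it draw a target there, called the *red target* of the edge. The *red label* of the edge is the zone around $x$ that contains the representative of this target. If $x$ is left over at $y$, the red label is blank.

Define the *blue target* and *blue label* symmetrically. A non-blank blue label is thus a zone around $y$. All draws are independent.

At each blue vertex $y$, color every neighbor $x$ with the blue label of $(x,y)$. This uses at most $\Lambda$ colors and is independent of the red draws. Let $G_0$ denote the graph of the lemma. By Claim 2, the expected number of edges whose red draw fails is at most $|G_0|/4$. The same holds for blue draws, when the neighbors of each red vertex are colored by red labels.

**Finding a Zigzag.** Suppose that $|G_0|>2v\Lambda^{4/\gamma}$. Then fewer than half of the edges are loose. So in some outcome there is an edge $(x_0,y_0)$ that is not loose and whose two draws both succeed. We obtain:

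- a point $x_1$ in its red target, such that $(x_1,y_0)$ has the same blue label as $(x_0,y_0)$;
- a point $y_1$ in its blue target, such that $(x_0,y_1)$ has the same red label as $(x_0,y_0)$.

Neither label is blank. Let $y^*$ and $y_2$ be the representatives of the blue targets of $(x_0,y_0)$ and $(x_1,y_0)$, respectively. Then $(x_1,y_2)$ is an edge, and $y_2$ and $y^*$ lie in the same zone around $y_0$.

By separation, $|y_1-y^*|\le(\eta/4)|y_1-y_0|$. By the definition of zones,

$$|y_2-y^*|\le(\eta/4)\,|y^*-y_0|\le(\eta/2)\,|y_1-y_0| .$$

Hence $|y_2-y_1|\le\eta|y_1-y_0|$. Symmetrically, $y_1$ has a neighbor $x_2$ with $|x_2-x_1|\le\eta|x_1-x_0|$. This is a zigzag, a contradiction. The lemma follows with $c_1=4/\gamma$. □

### Proof of Theorem 2

Correctness was shown in Section 5.2. For the running time, it suffices to consider one component that receives $m$ operations. Fix a type $(i,j)$, and let $k=i+j$. Marks exist only if $i,j\ge1$, so we may assume $2^L\le\eta\epsilon/2$.

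**Splitting by Time.** Number the operations from 1 to $m$. The lifetime of each item is a disjoint union of $O(\log m)$ dyadic intervals, which we assign to the item. Each query lies in $O(\log m)$ dyadic intervals.

For a dyadic interval $\Delta$, let the red points be the items to which $\Delta$ is assigned. Let the blue points be the queries in $\Delta$ that make at least one mark of type $(i,j)$. Let $G_\Delta$ consist of the marks of this type between them.

Every mark of the type lies in some $G_\Delta$, and these graphs have $O(m\log m)$ vertices in total. Within $G_\Delta$, every red point is stored at the time of every blue query. By Lemma 3(c), all its red-blue pairs satisfy $F\ge-2\tau_k$.

**Obtaining Tight Graphs.** Let $R^2=\epsilon^2-2\tau_k$. Since $\tau_k\le9\eta^4\epsilon^2/16$, we have $0.99\epsilon\le R\le\epsilon$. Divide all coordinates by $R$, and put $\alpha=2^i/R$ and $\beta=2^j/R$. Each color now has diameter at most $\eta$, and $1/\epsilon\le\alpha,\beta\le\eta$.

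The function $f$ equals $(F+2\tau_k)/R^2$, which gives (T1). By Lemma 3(a), every mark has

$$f\le3\tau_k/R^2=27\alpha^2\beta^2R^2/\epsilon^2\le27\alpha^2\beta^2,$$

which gives (T2).

Classify the boxes of each order into eight classes, by the parities of their three grid indices. Points in distinct boxes of order $i$ from the same class are more than $2^i$ apart before scaling. Split $G_\Delta$ into 64 subgraphs, according to the classes of the order-$i$ box of the item and the order-$j$ box of the query. By Lemma 3(b), each subgraph satisfies (T3).

**Total Cost.** By Theorem 1, there are $O(m\log m\log^{c_0}\epsilon)$ marks of each type. There are $O(\log^2\epsilon)$ types, so the total number of marks is $M=O(m\log m\log^{c_0+2}\epsilon)$.

The queries perform $O(m(L+1)+M)$ probes. Items are added to the sets $S(J)$ at most $m+8M$ times, and removed no more often. Each addition or removal costs $L+1$ updates to structures holding at most $m$ points. By Fact 1, every probe and hull update takes $O(\log^4(m+\epsilon))$ amortized time, including the search tree and pool operations. The theorem follows with $c=c_0+8$. □

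### Proof of Theorem 3

We work in phases. A phase that begins with $n_0$ points discards all structures, inserts these points into an empty dataset, and then serves the next $\lfloor n_0/2\rfloor+1$ updates. It thus performs $u=O(n_0+1)$ updates in total, and $n+1=\Theta(n_0+1)$ throughout the updates it serves.

By Lemma 1 and Theorem 2, the phase takes $O(u\log^c(u+\epsilon))$ time, which also bounds its space. We charge this time to the updates served in this phase and the previous one. The query bound follows from Lemma 1. □

### Proof of Theorem 4

Let $t=\lceil4/\rho\rceil$ and $g=\epsilon/t$. Round each point to the nearest point of $g\mathbb Z^3$, which changes every distance by less than $2g$. Run Theorem 3 on the rounded multiset, with radius $t+2$ in units of $g$.

Two points at distance at most $\epsilon$ become neighbors after rounding. Conversely, two points that are neighbors after rounding have original distance at most $\epsilon+4g\le(1+\rho)\epsilon$. Hence all three decisions of Section 2 are made legally.

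Every query refers to the unique exact clustering of the rounded multiset, so the answers are consistent. Since the radius is $O(1/\rho)$, Theorem 3 gives the stated bounds. □
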